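# Bernstein's Inequalities for Statistics of Arbitrary Order under Dependence and Applications to Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernstein's inequalities for dependent sums replace the sample size $m$ by an effective number of observations $m_e$. For independent data, the same inequality governs every statistic of $N$ observations, with $m/N$ in place of $m$. We ask whether $m_e/N$ has this role under dependence. U-statistics and thinning fail to achieve it, even for a Markov chain with mixing time two. We construct an estimator that equals a single sum over all the observations up to a remainder of order $N/m$, uniformly in $N$. This needs only stationarity, a moment bound for sums and one small $\beta$-mixing coefficient. For uniformly ergodic Markov chains and a wider class of $\beta$-mixing sequences, every Bernstein's inequality for sums then extends to statistics of arbitrary order with no loss in the variance term. We apply the results to empirical risk minimization and to subsampled ensembles.

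**Keywords:** Bernstein's inequality, $\beta$-mixing, Markov chains, U-statistics, effective number of observations.

**AMS Subject Classification:** 60E15, 62G05, 68T05.

## §1. Introduction

When independence is dropped, Bernstein's inequality often keeps its shape and only the sample size changes. Let $z_1,\dots,z_m$ come from a stationary sequence with marginal law $\pi$. The inequalities in question state that, for every function $\xi$ with mean $\mu$ and $|\xi-\mu|\le B$, and every $\varepsilon>0$,

$$\mathsf P\Big\{\Big|\frac1m\sum_{i=1}^m\xi(z_i)-\mu\Big|\ge\varepsilon\Big\}\le A_0\exp\Big\{\frac{-\varepsilon^2m_e}{2(\sigma^2(\xi)+b\varepsilon B)}\Big\}.\tag{1.1}$$

Building on Modha and Masry (1996) and Vidyasagar (2003), Zou et al. (2014) proved (1.1) for geometrically $\beta$-mixing sequences and uniformly ergodic Markov chains, with $m_e$ of order $\sqrt m$. Sharper inequalities for sums are due to Merlevède et al. (2009), Paulin (2015) and Jiang et al. (2018), among others (see Hang et al., 2016).

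Zou et al. (2014, Remark 3) interpret $m_e$ as the substitute for the number of independent observations. That number, however, controls much more than sums. Let $T$ be any symmetric statistic of $N$ observations, with mean $\theta$ and variance $\sigma^2$ under $\pi^N$, and with $|T-\theta|\le B$. For independent data, its average $U$ over all subsamples of size $N$ satisfies (see Hoeffding, 1963)

$$\mathsf P\{|U-\theta|\ge\varepsilon\}\le2\exp\Big\{\frac{-\varepsilon^2\lfloor m/N\rfloor}{2(\sigma^2+\varepsilon B/3)}\Big\}.\tag{1.2}$$

This suggests our question. *If sums satisfy (1.1), can $\theta$ be estimated as in (1.2) with exactly $m_e/N$ in place of $\lfloor m/N\rfloor$, whatever $T$ and $N$ are?* Large $N$ is the case of interest in learning, where $T$ may be an entire algorithm run on a subsample (see Wager and Athey, 2018; Peng et al., 2022).

The published work known to us follows two routes. The first studies $U$ itself for a fixed order $N$. For example, Yoshihara (1976) linearized $U$ under $\beta$-mixing, Han (2018) proved an exponential inequality with logarithmic factors, and Duchemin et al. (2023) treated order two for uniformly ergodic chains. These results are not uniform in $N$. The second route uses only observations that are far apart (see Yu, 1994; Pananjady et al., 2024). Treating $N$ observations with spacing $k$ as independent costs $(N-1)\beta(k)$, so under geometric mixing $k$ must be of order $\ln N$. This is harmless when $m_e$ is of order $\sqrt m$, but not when it is of order $m$. Remark 3 below shows that no choice of subsamples made in advance avoids the loss.

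We construct an estimator $\widehat T$, which uses no knowledge of the law of the sequence, such that

$$\widehat T=\theta+\frac Nm\sum_{i=1}^mh_1(z_i)+O\Big(\frac Nm\Big),$$

where $h_1$ is the first Hoeffding projection of $T$. The sum fluctuates on the larger scale $\sqrt{N/m}$, so results for sums pass to $\widehat T$ with their leading constants. This answers the question positively under Assumption 2.1 below, which holds for all stationary uniformly ergodic chains. Only the constants $A_0$ and $b$ change. Our absolute constants are large, and we do not claim that $\widehat T$ can be computed efficiently.

Several ingredients have precedents. Separation on all dyadic scales occurs in Merlevède et al. (2009). Our signed weights come from extrapolation, as in the generalized jackknife (see Schucany et al., 1971). Our selection rule resembles the resilience criterion of Steinhardt et al. (2018), and the iteration of moment bounds follows Giné et al. (2000).

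Section 2 fixes the notation. Section 3 proves the expansion and derives Bernstein's inequalities for $\beta$-mixing sequences and for Markov chains. Section 4 gives the applications.

## §2. Preliminaries

Throughout, $\{z_i\}_{i\in\mathbb Z}$ is a stationary sequence in a standard Borel space $\mathcal Z$, with marginal law $\pi$. We observe $z_1,\dots,z_m$. We write $[n]=\{1,\dots,n\}$ and $z_D=(z_i)_{i\in D}$.

### 2.1 $\beta$-Mixing and Moments of Sums

Let $\|\nu_1-\nu_2\|_{\rm TV}=\sup_E|\nu_1(E)-\nu_2(E)|$. The coefficient $\beta(k)$ is this distance between the joint law of $(z_i)_{i\le0}$ and $(z_i)_{i\ge k}$ and the product of their laws.

**Definition 2.1** For $p\ge2$, let $K_p$ be the least number in $[1,\infty)$ such that, for all $n\le m$ and all centered $\xi\in L^p(\pi)$,

$$\Big\|\frac1n\sum_{i=1}^n\xi(z_i)\Big\|_p\le\Big(\frac{K_p}n\Big)^{1/2}\|\xi\|_2+\Big(\frac{K_p}n\Big)^{1-1/p}\|\xi\|_p.\tag{2.1}$$

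Let $K$ be the least number such that $\mathsf{Var}\big(\sum_{i=1}^n\xi(z_i)\big)\le Kn\,\sigma^2(\xi)$ for all $n\le m$ and $\xi\in L^2(\pi)$. Then $K_2\le K$.

The following assumption is needed only for the exponential inequalities.

**Assumption 2.1** There are $\gamma\ge0$, $0<\rho<1$ and $\kappa\ge1/\ln(1/\rho)$ such that $\beta(k)\le\gamma\rho^k$ for $k\ge1$, and $K_p\le\kappa p$ for $p=2,4,8,\dots$.

**Remark 1** Inequality (2.1) is of Rosenthal's type, and the growth $K_p=O(p)$ is that of independent sums. Geometric $\beta$-mixing alone does not bound $K_p$ uniformly in $m$, since rare states may be held for a long time. If $r(k)$ is the maximal correlation of $z_0$ and $z_k$, then $K\le1+2\sum_{k\ge1}r(k)$.

### 2.2 Uniformly Ergodic Markov Chains

For a Markov chain with transition kernel $P$, put $\mathrm{tv}(k)=\sup_z\|P^k(\cdot|z)-\pi\|_{\rm TV}$.

**Definition 2.2** The chain is uniformly ergodic if $\mathrm{tv}(k)\to0$. Its mixing time is $\tau=\min\{k\ge1:\mathrm{tv}(k)\le1/4\}$.

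It is standard that $\beta(k)\le\mathrm{tv}(k)\le2^{-\lfloor k/\tau\rfloor}$ (see Vidyasagar, 2003; Paulin, 2015).

### 2.3 Statistics of Order $N$

Let $T:\mathcal Z^N\to\mathbb R$ be symmetric and measurable, with mean $\theta$ and finite variance $\sigma^2$ under $\pi^N$. Put $B=\sup|T-\theta|$. Set $\sigma_2=\sigma$, and $\sigma_p=\sigma^{2/p}B^{1-2/p}$ for $p>2$. Whenever $p>2$ we assume $B<\infty$.

The Hoeffding projections of $T$ are

$$h_d(x_1,\dots,x_d)=\int T\,\mathrm d\big[(\delta_{x_1}-\pi)\times\cdots\times(\delta_{x_d}-\pi)\times\pi^{N-d}\big].$$

Each $h_d$ is centered in every variable. We have (see Hoeffding, 1948)

$$T(x)=\theta+\sum_{d=1}^N\sum_{S\subset[N],\,|S|=d}h_d(x_S)\quad\pi^N\text{-a.e.},\qquad\sigma^2=\sum_{d=1}^N\binom Nd\|h_d\|_2^2.\tag{2.2}$$

In particular $\|h_1\|_2^2\le\sigma^2/N$, and clearly $|h_1|\le B$. The linear term is

$$H_m=\frac Nm\sum_{i=1}^mh_1(z_i).$$

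## §3. Linearization and Two Bernstein's Inequalities

The proofs rest on three lemmas. The first replaces the usual additive decoupling error by a multiplicative one, valid on suitable events. For disjoint intervals $D_1,\dots,D_d\subset[m]$, we write $\mathsf E^*$ for expectation when $z_{D_1},\dots,z_{D_d}$ are made independent, each keeping its own law.

**Lemma 3.1** To each interval $g\subset[m]$ one can attach an event $C_g$, with $\mathsf P(C_g^c)\le2\beta(|g|)$, such that the following holds. If $D_1,g_1,D_2,\dots,g_{d-1},D_d$ are disjoint intervals in increasing order and $F\ge0$ is measurable, then

$$\mathsf E\Big[F(z_{D_1},\dots,z_{D_d})\prod_{a=1}^{d-1}\mathbf 1_{C_{g_a}}\Big]\le2^{d-1}\,\mathsf E^*F(z_{D_1},\dots,z_{D_d}).$$

**Proof** Let $g=\{s+1,\dots,t\}$. If $s=0$ or $t=m$, let $C_g$ be the sure event. Otherwise let $\nu$ be the joint law of $z_{[1,s]}$ and $z_{(t,m]}$, and let $\nu'$ be the product of their laws. Then $\|\nu-\nu'\|_{\rm TV}\le\beta(|g|)$. For $i\le s$, let $\mathcal A_i$ be generated by the coordinates in $[i,s]\cup(t,m]$.

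Let $W_{s+1}$ be the whole space. For $i=s,\dots,1$, take a Hahn decomposition of $\nu-2\nu'$ on the $\mathcal A_i$-measurable subsets of $W_{i+1}$. Call its positive set $E_i$ and its negative set $W_i$. Then $\nu(E_i)\ge2\nu'(E_i)$, and

$$\int\phi\,\mathbf 1_{W_i}\,\mathrm d\nu\le2\int\phi\,\mathrm d\nu'\qquad\text{for all $\mathcal A_i$-measurable }\phi\ge0.\tag{3.1}$$

Let $C_g$ be the event defined by $W_1$. The complement $E$ of $W_1$ is the disjoint union of the $E_i$, so $\nu(E)\le2(\nu(E)-\nu'(E))\le2\beta(|g|)$.

To prove the inequality, enlarge each $C_{g_a}$ to the event $W_{\min D_a}$ constructed for $g_a$. This event involves no coordinate before $D_a$. The product of $F$ and the enlarged indicators with $a\ge2$ therefore depends only on $z_{D_1}$ and on the coordinates after $g_1$. By (3.1), we may make $z_{D_1}$ independent of these coordinates at the price of a factor $2$. Now fix $z_{D_1}$ and repeat with $g_2,\dots,g_{d-1}$. □

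For a signed measure $\mu$ on the $k$-element subsets of a finite set and $d\le k$, let $\mu^{(d)}$ be its image under passing to a uniformly random $d$-element subset. This operation preserves total mass and does not increase the norm $\|\mu\|_1=\sum_A|\mu(A)|$. Also $(\mu^{(d)})^{(d')}=\mu^{(d')}$ for $d'\le d$.

**Lemma 3.2** There are signed measures $\mu_j$, $j\ge0$, on the $2^j$-element subsets of $[2^{j+1}-1]$ such that

$$\mu_0=\delta_{\{1\}},\qquad\mu_{j+1}^{(2^j)}=\mu_j,\qquad\|\mu_j\|_1\le8^{2^j-1}.$$

**Proof** Suppose that $\mu_j$ is given. Put $k=2^j$ and $A'=\{2k,\dots,4k-1\}$. For a $k$-element set $A\subset[2k-1]$ and $0\le a\le k$, let $\nu_{A,a}$ be the uniform law on those $2k$-element subsets of $A\cup A'$ that have exactly $a$ elements in $A$. If $S\subset A\cup A'$, $|S|=k$ and $|S\cap A|=s$, then

$$\nu_{A,a}^{(k)}(S)=\frac{\binom as\binom{2k-a}{k-s}}{\binom{2k}k\binom ks\binom{2k}{k-s}}.$$

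This is a polynomial in $a$ of degree at most $k$. Its value at $a=2k$ is $1$ if $S=A$ and $0$ otherwise. Lagrange's formula with nodes $0,\dots,k$ gives $\sum_{a=0}^kc_a\nu_{A,a}^{(k)}=\delta_A$, where

$$c_a=\prod_{0\le i\le k,\ i\ne a}\frac{2k-i}{a-i},\qquad|c_a|=\frac k{2k-a}\binom{2k}k\binom ka.$$

Hence $\sum_a|c_a|\le8^k$, and we may take $\mu_{j+1}=\sum_A\mu_j(A)\sum_ac_a\nu_{A,a}$. □

For a family $\mathcal D$ of disjoint intervals $D_1,\dots,D_d\subset[m]$, let $\bar h_d(\mathcal D)$ be the average of $h_d(z_{i_1},\dots,z_{i_d})$ over $i_1\in D_1,\dots,i_d\in D_d$.

**Lemma 3.3** Let $p\ge2$ and $1\le d\le N$. Suppose that every $D_a$ has length at least $n$ and that $y:=K_pN/(dn)\le1$. Then

$$\binom Nd\big(\mathsf E^*|\bar h_d(\mathcal D)|^p\big)^{1/p}\le(3\mathrm e)^d\,y^{d/2}\sigma_p.$$

**Proof** First, (2.1) holds with the same constants when $\xi$ takes values in a separable Hilbert space $\mathbb H$. By monotone convergence it suffices to treat finite dimension. Apply (2.1) to $\langle\Gamma,\xi\rangle$, where $\Gamma$ is an independent standard Gaussian vector, and take $L^p$ norms in $\Gamma$. In the first term on the right, Minkowski's inequality lets us move the $L^p(\Gamma)$ norm inside the $L^2(\pi)$ norm. All three terms then carry the same Gaussian moment, which cancels.

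Put $t=K_p/n$. Let $h$ be an $\mathbb H$-valued function of $d$ variables, centered in each. For $S\subset[d]$, let $\|h\|_S$ be the $L^p$ norm in $x_S$ of the $L^2$ norm in the remaining variables. We claim that

$$\big(\mathsf E^*\|\bar h(\mathcal D)\|^p\big)^{1/p}\le\sum_{S\subset[d]}t^{(d-|S|)/2+|S|(1-1/p)}\|h\|_S.\tag{3.2}$$

We use induction on $d$, the case $d=0$ being trivial. Fix the first $d-1$ blocks, apply (2.1) in the last block, and take $L^p$ norms over the fixed blocks. In the first resulting term, use the induction hypothesis in the Hilbert space $L^2(\pi;\mathbb H)$. This gives the sets $S$ not containing $d$. In the second term, use Fubini's theorem, the induction hypothesis for each fixed $x_d$, and the triangle inequality in $L^p(\pi)$. This gives the sets containing $d$, and (3.2) follows.

Now let $|S|=s$ and fix $x_S$. Integrate $T-\theta$ against $\prod_{i\in S}(\delta_{x_i}-\pi)$. The result is a symmetric function of $N-s$ variables, bounded by $2^sB$, whose projection of order $d-s$ is $h_d(x_S,\cdot)$. Since $\binom{N-s}{d-s}\ge(N/d)^{d-s}$, the orthogonality in (2.2) gives

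$$\|h_d(x_S,\cdot)\|_2\le2^sB\,(d/N)^{(d-s)/2},\qquad\|h_d\|_2\le\sigma\,(d/N)^{d/2}.$$

From $\|\phi\|_p\le\|\phi\|_2^{2/p}\|\phi\|_\infty^{1-2/p}$ we obtain

$$\|h_d\|_S\le2^s\sigma_p\,(d/N)^{(d-s)/2+s/p}.$$

For $p=2$ this uses only the bound on $\|h_d\|_2$. Multiply (3.2) by $\binom Nd\le(\mathrm eN/d)^d$. The term belonging to $S$ is then at most

$$\mathrm e^d2^s\sigma_p\,y^{(d-s)/2+s(1-1/p)}\le\mathrm e^d2^s\sigma_p\,y^{d/2}.$$

Summing over $S$ proves the lemma. □

We can now state the main result. It assumes neither the Markov property nor a rate of mixing.

**Theorem 3.1** Let $m\ge40N$, $q=\lfloor m/(40N)\rfloor$ and $C_0=3\cdot10^{12}$. For every $T$ there is a measurable function $\widehat T$ of $z_1,\dots,z_m$, determined by $T$ and $m$ alone, with the following property. For every stationary sequence there is an event $\Omega$, with $\mathsf P(\Omega^c)\le8\beta(q)$, such that

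$$\big\|(\widehat T-\theta-H_m)\mathbf 1_\Omega\big\|_p\le C_0\,\frac{K_pN}m\,\sigma_p\tag{3.3}$$

for all $p\ge2$ with $m\ge C_0K_pN$. The event $\Omega$ is the same for all $p$ and all $T$ of order $N$.

**Proof** There are three steps.

*Step 1: Construction of $\widehat T$.* Choose $J$ with $N\le2^J<2N$. Divide $[m]$ into $20\cdot2^J$ consecutive intervals of length at least $q$, called *cells*. For $0\le j\le J$ put $w_j=2^{J-j}$, and group the cells into $20\cdot2^j$ consecutive *$j$-blocks* of $w_j$ cells each. Given a set $G$ of cells, call a family of distinct $j$-blocks *$G$-separated* if at least $w_j$ cells of $G$ lie strictly between any two of its members.

Let $|G|\ge10\cdot2^J$. We assign blocks to labels $1,\dots,2^{J+1}-1$ by a random procedure that does not look at the data.

- At stage $0$, label $1$ receives a $0$-block, with probability proportional to its length.
- At stage $j=1,\dots,J$, each existing label moves to one of the two $j$-blocks forming its current block, independently and with probability proportional to length. Then the labels $2^j,\dots,2^{j+1}-1$ receive, one after another, the leftmost $j$-block that keeps the family $G$-separated.
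- Finally, each label $a$ independently picks an index $I_a$ uniformly from its cell.

The moves preserve separation, because $w_j\le w_{j-1}$. A new block is also always available. Indeed, one chosen block excludes itself and, on each side, a run of blocks containing fewer than $2w_j$ cells of $G$. Fewer than $2^{j+1}$ blocks have been chosen, so all the excluded blocks together contain fewer than $5w_j2^{j+1}=10\cdot2^J$ cells of $G$.

The index $I_1$ is uniform on $[m]$. Given the outcome of stage $j$, the indices $I_a$ with $a<2^{j+1}$ are independent and uniform on their $j$-blocks. Write $\mathsf E_I$ for the average over this procedure, and define

$$V(G)=\mathsf E_I\sum_A\mu_J^{(N)}(A)\,T\big((z_{I_a})_{a\in A}\big).$$

Let $\mathcal G$ be the collection of all sets of at least $15\cdot2^J$ cells. Two such sets share at least $10\cdot2^J$ cells. Let $\widehat G$ minimize

$$\Delta(G)=\max_{G'\in\mathcal G}|V(G\cap G')-V(G)|$$

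over $\mathcal G$, with ties broken in a fixed order. We set $\widehat T=V(\widehat G)$.

*Step 2: A pathwise bound.* Let $G^*$ be the random set of cells $g$ for which the event $C_g$ of Lemma 3.1 occurs, and let $\Omega=\{G^*\in\mathcal G\}$. By Markov's inequality,

$$\mathsf P(\Omega^c)\le\frac{20\cdot2^J\cdot2\beta(q)}{5\cdot2^J}=8\beta(q).$$

For $2\le d\le N$ put $j=\lceil\log_2d\rceil$, so that $j\le J$ and $d\le2^j\le2(d-1)$. Define

$$R_d=\binom Nd\max_{\mathcal D}|\bar h_d(\mathcal D)|,\qquad R=\sum_{d=2}^N64^dR_d.$$

Here $\mathcal D$ ranges over the $G^*$-separated families of $d$ distinct $j$-blocks, and an empty maximum is $0$.

Let $G\subset G^*$ with $|G|\ge10\cdot2^J$. In each tuple used by $V(G)$, any two indices have a cell of $G^*$ between them. By Lemma 3.1, almost surely no such tuple falls in the exceptional null set of (2.2). Hence

$$V(G)=\theta+\sum_{d=1}^N\binom Nd\sum_{|S|=d}\mu_J^{(d)}(S)\,\mathsf E_I\,h_d\big((z_{I_a})_{a\in S}\big).$$

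Since $\mu_J^{(1)}=\delta_{\{1\}}$, the term $d=1$ is exactly $H_m$.

For $d\ge2$, Lemma 3.2 gives $\mu_J^{(d)}=\mu_j^{(d)}$. This measure has norm at most $64^d$ and involves only labels present at stage $j$. Conditioning on that stage shows that each $\mathsf E_Ih_d$ in the sum is an average of values $\bar h_d(\mathcal D)$ over $G^*$-separated families. Therefore

$$|V(G)-\theta-H_m|\le R.\tag{3.4}$$

On $\Omega$, this bound applies to $G^*\cap G'$ for every $G'\in\mathcal G$. It follows that $\Delta(\widehat G)\le\Delta(G^*)\le2R$, and so

$$|\widehat T-\theta-H_m|\le\Delta(\widehat G)+|V(\widehat G\cap G^*)-\theta-H_m|\le3R.\tag{3.5}$$

*Step 3: Moments of $R$.* Fix $d\ge2$ and a family $\mathcal D$ of $d$ distinct $j$-blocks. Let $Y_a$ be the set of cells between its $a$-th and $(a+1)$-st blocks. Then

$$\mathbf 1\{\mathcal D\text{ is $G^*$-separated}\}\le\prod_{a=1}^{d-1}\Big(\frac1{w_j}\sum_{g\in Y_a}\mathbf 1_{C_g}\Big).$$

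We have $\sum_a|Y_a|/w_j\le20\cdot2^j\le40(d-1)$. By the inequality of arithmetic and geometric means, $\prod_a(|Y_a|/w_j)\le40^{d-1}$. Expanding the product and applying Lemma 3.1 to each term gives

$$\mathsf E\big[|\bar h_d(\mathcal D)|^p\,\mathbf 1\{\mathcal D\text{ is $G^*$-separated}\}\big]\le80^d\,\mathsf E^*|\bar h_d(\mathcal D)|^p.$$

There are at most $\binom{40d}d\le(40\mathrm e)^d$ families. Every $j$-block has length at least $w_jq\ge Nq/(2d)$, so Lemma 3.3 applies with $y=2K_p/q\le1$. Bound the $p$-th power of the maximum by the sum of the $p$-th powers. Since $p\ge2$ and $q\ge m/(80N)$, we get

$$64^d\|R_d\|_p\le64^d(3200\mathrm e)^{d/p}(3\mathrm e)^d\Big(\frac{2K_p}q\Big)^{d/2}\sigma_p\le x^{d/2}\sigma_p,\qquad x=4\cdot10^{11}\,\frac{K_pN}m.$$

The hypothesis gives $x\le1/4$, so $\|R\|_p\le2x\sigma_p$. Together with (3.5), this proves (3.3). □

**Remark 2** We have $\mathsf{Var}(H_m)\le KN\sigma^2/m$. For $m\ge C_0KN$, the case $p=2$ therefore gives

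$$\mathsf E\big[(\widehat T-\theta)^2\mathbf 1_\Omega\big]\le\frac{KN}m\,\sigma^2\Big(1+C_0\sqrt{KN/m}\Big)^2.$$

As $KN/m\to0$, however slowly, this becomes Hoeffding's bound $\mathsf{Var}(U)\le N\sigma^2/m$ with $m$ replaced by $m/K$. The leading constant $1$ cannot be lowered. If $T(x)=N^{-1}\sum_a\xi(x_a)$, then $\widehat T$ is the sample mean of $\xi$ and $N\sigma^2=\sigma^2(\xi)$. For the chain in the next remark, both $K$ and $m\mathsf{Var}(\widehat T)/\sigma^2(\xi)$ tend to $3$ as $m\to\infty$.

**Remark 3** Ordinary averaging cannot give Theorem 3.1. Consider the chain on $[0,1]$ that stays in place with probability $1/2$ and otherwise draws a fresh uniform point. It has $\tau=2$. Let $N\ge3$, and let $T$ indicate that two of its arguments coincide. Then $\theta=\sigma=0$ and $H_m=0$. For any $i_1<\dots<i_N$ in $[m]$, convexity gives

$$\mathsf P\{T(z_{i_1},\dots,z_{i_N})=0\}=\prod_{a<N}\big(1-2^{-(i_{a+1}-i_a)}\big)\le\exp\big\{-(N-1)2^{-m/(N-1)}\big\}.$$

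Suppose that $m\le\frac12(N-1)\log_2(N-1)$, which allows $N/m\to0$. Then every average of $T$ over subsamples, with nonnegative weights chosen independently of the data, has mean at least $1-\mathrm e^{-\sqrt{N-1}}$. This includes $U$ and all its thinned or gapped versions.

**Remark 4** The mixing term cannot be omitted, whatever estimator is used. Let $r>m$ be a large prime and let $\pi$ be uniform on an affine subspace of $\mathbb F_r^3$. Draw $z_0,z_1$ independently from $\pi$ and put $z_i=z_0+i(z_1-z_0)$. This sequence is stationary and $z_1,\dots,z_m$ are pairwise independent, so $K=1$. Let $T$ indicate that four points are affinely independent. Then $\theta=0$ for a plane and $\theta=1-O(1/r)$ for the whole space, and $H_m=0$ in both cases. Yet, because the affine group is doubly transitive, the law of the data for a uniformly random plane is within $r^{-2}$ in total variation of the law for the whole space.

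We now derive Bernstein's inequality. For bounded $T$, let $\widetilde T$ be the point of $[\inf T,\sup T]$ nearest to $\widehat T$.

**Theorem 3.2** Let the sequence satisfy Assumption 2.1, and suppose that its sums satisfy (1.1) with constants $A_0\ge2$, $m_e>0$ and $b>0$. Then for every $N\le m/40$, every bounded $T$ of order $N$ and every $\varepsilon>0$,

$$\mathsf P\{|\widetilde T-\theta|\ge\varepsilon\}\le(A_0+1+8\gamma)\exp\Big\{\frac{-\varepsilon^2\,m_e/N}{2(\sigma^2+b'\varepsilon B)}\Big\},\qquad b'=b+6C_0\,\frac{\kappa m_e}m.\tag{3.6}$$

**Proof** Since $|\widetilde T-\theta|\le B$, we may assume $\varepsilon\le B$. Put

$$v=\frac{N\sigma^2}{m_e},\qquad c=\frac{NbB}{m_e},\qquad r=\frac{6C_0\kappa NB}m,\qquad u=\frac{\varepsilon^2}{2(v+(c+r)\varepsilon)}.$$

The exponent in (3.6) equals $-u$. The prefactor exceeds $\mathrm e$, so we may assume $u\ge1$. Note that $u\le\varepsilon/(2r)\le m/(12C_0\kappa N)$.

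Choose a power of two $p$ with $u<p\le2u$. Then $K_p\le2\kappa u$, so Theorem 3.1 applies, and the right side of (3.3) is at most $ru/3$. Also $q\ge m/(80N)\ge\kappa u$, so $\beta(q)\le\gamma\mathrm e^{-u}$. Markov's inequality gives

$$\mathsf P\{|\widehat T-\theta-H_m|>ru\}\le3^{-p}+8\beta(q)\le(1+8\gamma)\mathrm e^{-u}.\tag{3.7}$$

Put $\varepsilon'=\varepsilon-ru\ge\varepsilon/2$. Then

$$\varepsilon'^2\ge\varepsilon^2-2ru\varepsilon=2u(v+c\varepsilon)\ge2u(v+c\varepsilon').$$

The centered function $Nh_1$ has variance at most $N\sigma^2$ and is bounded by $NB$. Thus (1.1) gives $\mathsf P\{|H_m|\ge\varepsilon'\}\le A_0\mathrm e^{-u}$. Combining this with (3.7) and $|\widetilde T-\theta|\le|\widehat T-\theta|$ proves (3.6). □

For uniformly ergodic chains, Assumption 2.1 holds automatically.

**Theorem 3.3** There is an absolute constant $C_1$ such that every stationary uniformly ergodic Markov chain satisfies Assumption 2.1 with $\gamma=2$, $\rho=2^{-1/\tau}$ and $\kappa=C_1\tau$. Hence, if its sums satisfy (1.1) with $A_0\ge2$, then for all $N\le m/40$, all bounded $T$ of order $N$ and all $\varepsilon>0$,

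$$\mathsf P\{|\widetilde T-\theta|\ge\varepsilon\}\le(A_0+17)\exp\Big\{\frac{-\varepsilon^2\,m_e/N}{2\big(\sigma^2+(b+6C_0C_1\tau m_e/m)\,\varepsilon B\big)}\Big\}.\tag{3.8}$$

**Proof** The bound on $\beta(k)$ is in Section 2.2, so it remains to bound $K_p$. We use the martingale inequality of Pinelis (1994, Theorem 4.1): there is an absolute constant $C$ such that, for martingale differences $X_i$ and $p\ge2$,

$$\Big\|\sum_iX_i\Big\|_p\le C\sqrt p\,\Big\|\sum_i\mathsf E(X_i^2\mid\mathcal F_{i-1})\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_i|X_i|\big\|_p.$$

Let $Q=P^{4\tau}$. The operator $f\mapsto Qf-\pi(f)$ has norm at most $2$ on $L^1(\pi)$ and at most $1/8$ on $L^\infty(\pi)$. By the Riesz–Thorin theorem, its norm on $L^p(\pi)$ is at most $1/2$ for all $p\ge2$.

Let $(y_i)$ be the stationary chain with kernel $Q$. Fix $n$ and put $[f]_p=\sqrt{pn}\,\|f\|_2+pn^{1/p}\|f\|_p$. Let $\Lambda_p$ be the least constant such that $\|\sum_{i=1}^n\xi(y_i)\|_p\le\Lambda_p[\xi]_p$ for all centered $\xi$. The variance of this sum is at most $3n\|\xi\|_2^2$, so $\Lambda_2\le1$.

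Let $p\ge4$ and $f=\sum_{k\ge0}Q^k\xi$. Then $[f]_p\le2[\xi]_p$ and

$$\sum_{i=1}^n\xi(y_i)=\sum_{i=1}^n\big(f(y_i)-Qf(y_{i-1})\big)+Qf(y_0)-Qf(y_n).$$

The martingale differences have conditional variances at most $v(y_{i-1})$, where $v=Q(f^2)$. Their maximum has $L^p$ norm at most $2n^{1/p}\|f\|_p$. Applying the definition of $\Lambda_{p/2}$ to $v-\pi(v)$ gives

$$p\,\Big\|\sum_{i=1}^nv(y_{i-1})\Big\|_{p/2}\le pn\|f\|_2^2+\Lambda_{p/2}\big(p^{3/2}n^{1/2}\|f\|_4^2+p^2n^{2/p}\|f\|_p^2\big).$$

With $\alpha=p/(2p-4)\in(1/2,1]$, Hölder's inequality yields

$$n^{1/4}\|f\|_4\le\big(n^{1/2}\|f\|_2\big)^{1-\alpha}\big(n^{1/p}\|f\|_p\big)^\alpha\le p^{-3/4}[f]_p.$$

The right side of the previous inequality is therefore at most $(1+2\Lambda_{p/2})[f]_p^2$. It follows that

$$\Lambda_p\le2C\sqrt{1+2\Lambda_{p/2}}+4C+2.$$

By induction, $\Lambda_p\le\Lambda$ for $p=2,4,8,\dots$ and all $n$, with an absolute constant $\Lambda\ge1$.

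Return to the original chain. For $n\ge4\tau$, split $[n]$ into its $4\tau$ residue classes, each of size at most $n/\tau$. The triangle inequality and $p^{1/p}\le2$ give

$$\Big\|\frac1n\sum_{i=1}^n\xi(z_i)\Big\|_p\le4\Lambda\Big(\frac{p\tau}n\Big)^{1/2}\|\xi\|_2+8\Lambda\Big(\frac{p\tau}n\Big)^{1-1/p}\|\xi\|_p.$$

For $n<4\tau$ the same bound is trivial, since the left side is at most $\|\xi\|_p$. Thus $K_p\le64\Lambda^2\tau p$, and we take $C_1=64\Lambda^2$. Theorem 3.2 now gives (3.8). □

**Remark 5** Suppose also that $P$ has norm $\lambda<1$ on the centered functions in $L^2(\pi)$. Jiang et al. (2018) proved that (1.1) holds with $A_0=2$, $b=5$ and $m_e=m(1-\lambda)/(1+\lambda)$. By (3.8), this same effective number is valid for statistics of every order. For independent data we may take $m_e=m$, and we recover the variance term of (1.2).

## §4. Applications to Learning Theory

In listwise ranking and contrastive learning, the loss of a function depends on a whole batch of examples. Let $\mathcal H$ be a hypothesis space, and let $\ell(f,x_1,\dots,x_N)$ be a loss that is symmetric in the examples. Its expected risk is $\mathcal E(f)=\int\ell(f,\cdot)\,\mathrm d\pi^N$. We make two assumptions.

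(i) For a given $\eta>0$, the space $\mathcal H$ contains a finite $\eta$-net $\mathcal H_\eta$ in the uniform norm, of cardinality $\mathcal N(\mathcal H,\eta)$.

(ii) The loss takes values in $[0,M]$ and is $L$-Lipschitz in $f$ for the uniform norm. Its variance under $\pi^N$ is at most $\sigma^2$ for every $f\in\mathcal H$.

Let $\widetilde{\mathcal E}(f)$ be the estimator $\widetilde T$ for $T=\ell(f,\cdot)$, and let $f_{\boldsymbol z}$ minimize $\widetilde{\mathcal E}$ over $\mathcal H_\eta$.

**Theorem 4.1** Under the hypotheses of Theorem 3.2, let $0<\delta<1$ and $u=\ln[(A_0+1+8\gamma)\mathcal N(\mathcal H,\eta)/\delta]$. With probability at least $1-\delta$,

$$\mathcal E(f_{\boldsymbol z})-\inf_{f\in\mathcal H}\mathcal E(f)\le L\eta+2\sigma\sqrt{\frac{2Nu}{m_e}}+\frac{4b'MNu}{m_e}.$$

**Proof** Put $\varepsilon=\sigma\sqrt{2Nu/m_e}+2b'MNu/m_e$. Then $\varepsilon^2m_e/N\ge2u(\sigma^2+b'\varepsilon M)$. By (3.6) and a union bound, $|\widetilde{\mathcal E}-\mathcal E|\le\varepsilon$ on $\mathcal H_\eta$ with probability at least $1-\delta$. On this event,

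$$\mathcal E(f_{\boldsymbol z})\le\min_{\mathcal H_\eta}\mathcal E+2\varepsilon\le\inf_{\mathcal H}\mathcal E+L\eta+2\varepsilon.\qquad\square$$

**Remark 6** Up to the prefactor inside the logarithm and the value of $b'$, this is the bound that (1.2) gives for $m_e$ independent observations. The batch size may be proportional to $m$, and no factor $\ln N$ appears.

Our second application concerns subsampled ensembles, such as random forests. Let $T$ be the prediction, at a fixed input, of a symmetric learning algorithm trained on $N$ examples. Then $\theta$ is the prediction of the ideal ensemble, and confidence intervals for $\theta$ rest on a normal approximation. Let $d_{\rm K}(Y)$ denote the Kolmogorov distance between the law of $Y$ and the standard normal law.

**Theorem 4.2** For any stationary sequence with $m\ge C_0KN$ and $s^2=\mathsf{Var}(H_m)>0$,

$$d_{\rm K}\Big(\frac{\widehat T-\theta}s\Big)\le d_{\rm K}\Big(\frac{H_m}s\Big)+2\Big(\frac{C_0KN\sigma}{ms}\Big)^{2/3}+8\beta\Big(\Big\lfloor\frac m{40N}\Big\rfloor\Big).$$

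**Proof** The normal distribution function is $1$-Lipschitz. Hence, for every $t>0$, the left side is at most

$$d_{\rm K}(H_m/s)+t+\mathsf P\{|\widehat T-\theta-H_m|>ts\}.$$

Put $a=C_0KN\sigma/(ms)$. By Theorem 3.1 with $p=2$, the last probability is at most $a^2/t^2+8\beta(q)$. Take $t=a^{2/3}$. □

**Remark 7** Fix a $\beta$-mixing sequence for which $K$ is bounded in $m$, and let $T$ and $N$ vary with $m$. Suppose that the linear term is nondegenerate, in the sense that $s^2\ge cN^2\|h_1\|_2^2/m$ for a constant $c>0$. Then the last two terms in Theorem 4.2 tend to zero whenever

$$\frac{\sigma^2}{m\|h_1\|_2^2}\to0,$$

because this condition also forces $N/m\to0$. It is the condition used to linearize ensembles for independent data (see Peng et al., 2022). Thus $\widehat T$ is asymptotically normal whenever the sum $H_m$ is, and dependence places no further restriction on the subsample size, however slowly $\beta(k)$ tends to zero.
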